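# The limit of resolution enhancement: exact Fourier sampling exponents for images with several edges

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, the smallest worst-case $L^2$ error with which a planar phantom can be recovered from $m$ noiseless Fourier samples, over all nonadaptive sampling patterns and all decoders. A phantom is a background plus $K$ regions, which may touch or cross, whose intensities and boundaries have Hölder smoothness $\alpha>1$. The error is $m^{-\gamma/2}$, where $\gamma$ is an explicit finite minimum, and multilevel random sampling attains it. For $\alpha=2$ it is $m^{-K/(2K-1)}$. Unrestricted linear measurements achieve $m^{-\alpha/2}$ for every $K$. In contrast, $\gamma<\alpha$ whenever $K\ge2$, and $\gamma/\alpha\to4^{1-K}$ as $\alpha\to\infty$. Part of the coherence barrier therefore survives every choice of pattern.**

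## I. Introduction

In this paper we ask how far the resolution of an image can be enhanced with a fixed number of Fourier samples. The question comes from an experiment of Adcock, Hansen, Poon and Roman [1, Fig. 3]. They add fine details to a phantom and recover it twice with the same budget: linearly from the lowest frequencies, and by compressed sensing from a multilevel pattern. The second reconstruction is much sharper. Is the pattern essential to this gain, or would a better decoder suffice? Could another pattern do better still?

We answer both questions for planar images made of $K$ regions of smoothness $\alpha>1$, with the error measured in $L^2$ in the worst case. The answer has two consequences:

(i) *Resolution enhancement requires the pattern.* With a suitable decoder, multilevel sampling is optimal among nonadaptive Fourier patterns up to logarithms. It beats every decoder that uses the lowest frequencies by a power of $m$.

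(ii) *Fine details limit the enhancement.* For $K\ge2$, every nonadaptive Fourier pattern loses a power of $m$ against unrestricted linear measurements. We compute this power for all $\alpha$ and $K$.

Near-optimal Fourier sampling rates are known for univariate piecewise smooth functions [2] and for a range of Besov balls [3]. For images with edges, wavelet approximation gives the rate $m^{-1/2}$. Kutyniok & Lim [4] obtained $m^{-1+\epsilon}$ from Fourier samples for one $C^2$ edge of nonvanishing curvature. Alberti, Felisi & Güleken [5] found that standard compressed sensing estimates for shearlets do not improve on the wavelet rate. Edges have also been super-resolved from low frequencies, under an algebraic model [6] and, slice by slice, for images with two smooth pieces [7]. To our knowledge, no exact exponent has been published for edges that may approach one another.

We borrow the dyadic use of compressed sensing from [1]–[3] and the idea of slicing from [7]. The number $2K-1$ is familiar from the super-resolution of $K$ colliding point sources [8], [9], and that mechanism accounts for our exponent when $\alpha\le3$. For large $\alpha$ it gives the wrong answer, because the hardest details have edges nested at several scales. The main new ingredients are a sharp extrapolation inequality covering all such configurations (Lemma 8) and a matching construction (Lemma 9).

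## II. Background

### A. Notation

Images are complex functions on $\mathbb T^2=\mathbb R^2/2\pi\mathbb Z^2$, with Fourier coefficients $\hat f(\xi)$, $\xi\in\mathbb Z^2$, and $L^2$ norm $\|f\|$. The $C^\alpha$ norm bounds the derivatives up to order $\lceil\alpha\rceil-1$, together with the Hölder seminorm of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. We write $\langle t\rangle=1+|t|$. Implied constants depend only on the parameters $\alpha,K,A$ of Definition 2.

### B. Multilevel sampling

**Definition 1.** *Let $N=2^r$ and $B_k=[-2^k,2^k)^2\cap\mathbb Z^2$ for $0\le k\le r$. If $|B_k|\le M$, put $\Omega_k=B_k$. Otherwise let $\Omega_k$ consist of $M$ independent uniform draws from $B_k$. Set $\Omega_{N,M}=\Omega_0\cup\dots\cup\Omega_r$.*

Conditioned on the number of points in each ring $B_k\setminus B_{k-1}$, this is a multilevel scheme in the sense of [1].

We use a standard consequence of the restricted isometry property; see [10, Thm. 2.3] and [11, Ch. 6]. Form $\Psi$ from $M$ independent uniform rows of an $L\times L$ two-dimensional DFT matrix with unimodular entries, and divide by $\sqrt M$. If $M\ge Cs\log^2(2s)\log(2L)$, then with probability at least $1-2e^{-cM/s}$,

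$$\|x\|_2\lesssim s^{-1/2}\|x_{T^c}\|_1+\|\Psi x\|_2\quad\text{for all }x\text{ and all }|T|\le s.\tag{1}$$

### C. Exponential polynomials

An *exponential polynomial of order $L$*, with exponents $\tau_l\in\mathbb R$, is a solution of $\prod_{l=1}^L(d/dz+i\tau_l)G=0$. We need three elementary facts.

**(E1)** A nonzero solution vanishes at $0$ to order at most $L-1$.

**(E2)** Two nonzero solutions with disjoint sets of exponents are linearly independent.

**(E3)** Suppose a sequence of solutions has fixed order, bounded exponents and bounded $L^2[1,2]$ norms. Then a subsequence converges locally uniformly on $\mathbb C$ to a solution of the limiting equation.

Fact (E3) follows from continuous dependence on coefficients and initial data. The initial data are bounded, since otherwise normalizing them would produce a nonzero entire limit vanishing on $[1,2]$.

## III. New concepts

### A. Phantoms with interacting edges

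**Definition 2.** *The class $\mathcal E=\mathcal E(\alpha,K,A)$ consists of the functions*

$$f=a_0+\sum_{l=1}^Ka_l\,\mathbf 1_{\{\varphi_l>0\}}$$

*on $\mathbb T^2$, where $\|a_l\|_{C^\alpha}\le1$, each $\varphi_l$ is real with $\|\varphi_l\|_{C^\alpha}\le A$, and $|\nabla\varphi_l|\ge1$ on the edge $\{\varphi_l=0\}$.*

This is a superposition of $K$ cartoon images, with no separation imposed on their edges. Fix a smooth domain in the disc of radius $2$ whose intersection with the unit disc is a half-disc. Throughout, $A$ is large enough that every rigid motion of this domain is an allowed region.

The quantity of interest is

$$E_m=\inf_{|\Omega|\le m}\ \inf_\Delta\ \sup_{f\in\mathcal E}\|f-\Delta(\hat f|_\Omega)\|,$$

where $\Omega\subset\mathbb Z^2$ and $\Delta$ is any map into $L^2$.

### B. The enhancement exponent

**Definition 3.** *For integers $0\le j_1\le\dots\le j_n$, put*

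$$\sigma_i=\sum_{l\le i}(j_l+1),\qquad\theta(\mathbf j)=\prod_{i=2}^n\frac{\sigma_i-1}{\sigma_i+j_i}\in(0,1].$$

*Define*

$$\gamma_n(\alpha)=\min_{\mathbf j:\ j_n<\alpha-1}\theta(\mathbf j)\,(\alpha-1+\sigma_n).\tag{2}$$

*The enhancement exponent is $\gamma=\gamma_{2K-1}(\alpha)$.*

The difference of two phantoms has $2K$ edges, and hence $n=2K-1$ gaps between them. In the extremal examples, $j_i$ is the polynomial degree of the intensity across the $i$th gap.

Replacing $j_1$ by $0$ does not increase any factor in (2), so the minimum is attained with $j_1=0$. For such sequences the minimized expression equals

$$\prod_{i=1}^n\frac{\sigma_i+j_{i+1}}{\sigma_i+j_i},\qquad j_{n+1}:=\alpha-1.\tag{3}$$

All these factors are at least $1$, and the last exceeds $1$. Testing $\mathbf j=0$ as well, we obtain

$$1<\gamma_n(\alpha)\le1+\frac{\alpha-1}{n}\le\alpha.\tag{4}$$

## IV. Main results

Fix $\alpha>1$ and $K\ge1$.

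**Theorem 4.** *Let $N=2^r\ge2$ and $M=\lceil CN\log^5N\rceil$, with $C=C(\alpha,K,A)$ sufficiently large. Then $|\Omega_{N,M}|\lesssim N\log^6N$, and the following holds with probability at least $1-1/N$. All $f,g\in\mathcal E$ with $|\hat f-\hat g|\le N^{-\alpha-1/2}$ on $\Omega_{N,M}$ satisfy*

$$\|f-g\|\lesssim N^{-\gamma/2}\sqrt{\log N}.$$

**Theorem 5.** *Let $m,N\ge1$ and $\gamma^+=\gamma_{2K-1}(\alpha+1)$.*

*(i) For every $\Omega$ with $|\Omega|\le m$, there are $f,g\in\mathcal E$ with equal samples on $\Omega$ and $\|f-g\|\gtrsim m^{-\gamma/2}$.*

*(ii) There are $f,g\in\mathcal E$ with equal samples on $\{|\xi|\le N\}$ and $\|f-g\|\gtrsim N^{-\gamma^+/2}$.*

*(iii) For every random $\Omega$ with $|\Omega|\le m$, there are fixed $f,g\in\mathcal E$ with $\|f-g\|\gtrsim m^{-\gamma^+/2}$ whose samples agree with probability at least $1/2$.*

*(iv) Let $K\ge2$. For every deterministic rule choosing $m$ frequencies adaptively, some $f\in\mathcal E$ with $\|f\|\gtrsim m^{-\gamma_{K-1}(\alpha)/2}$ produces the same samples as the zero image.*

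Apply Theorem 4 to a decoder that returns any member of $\mathcal E$ consistent with the data. Together with Theorem 5(i), this gives our main conclusion.

**Corollary 6.** *For $m\ge2$,*

$$m^{-\gamma/2}\lesssim E_m\lesssim m^{-\gamma/2}(\log m)^{3\gamma+1/2}.$$

The following benchmark comes from standard entropy arguments.

**Proposition 7.** *There are $m$ continuous linear functionals on $L^2$ from which every $f\in\mathcal E$ can be recovered with error $\lesssim m^{-\alpha/2}$.*

### A. Discussion

(i) *Moderate smoothness.* For $1<\alpha\le3$,

$$\gamma=1+\frac{\alpha-1}{2K-1}.$$

If $\alpha\le2$, only $\mathbf j=0$ is allowed. If $2<\alpha\le3$, a sequence of $k\ge1$ zeros and $n-k$ ones gives $(1+\frac1k)(1+\frac{\alpha-2}{2n+1-k})$ in (3). This is affine in $\alpha$, and $k=n$ minimizes it at both $\alpha=2$ and $\alpha=3$. In particular, for $\alpha=2$ and $K=1,2,3$ the rates are $m^{-1}$, $m^{-2/3}$ and $m^{-3/5}$.

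(ii) *High smoothness.* The preceding formula eventually fails when $K\ge2$. For $K=2$, the sequence $(0,0,1)$ gives $3(\alpha+3)/10$, which is below $(\alpha+2)/3$ when $\alpha>7$. In general, each factor of $\theta$ equals

$$\frac{\sigma_{i-1}+j_i}{\sigma_{i-1}+2j_i+1}\ge\frac12,$$

and rapidly increasing sequences bring all the factors arbitrarily close to $1/2$. Hence $\gamma/\alpha\to4^{1-K}$. In this limit each extra edge divides the exponent by four.

(iii) *The role of the pattern.* Since $\theta\le1<\gamma$, we have $\gamma^+\le\gamma+1<2\gamma$. By Theorem 5(ii), the lowest $m$ frequencies force a worst-case error $\gtrsim m^{-\gamma^+/4}$. This exceeds $E_m$ by a power of $m$, whatever the decoder.

(iv) *The remaining barrier.* By (4), $\gamma<\alpha$ for $K\ge2$, and $\gamma/2$ tends to the wavelet exponent $1/2$ as $K\to\infty$. Deterministic adaptive sampling still loses a power of $m$ when $K\ge3$. For $\alpha=2$ and $K\ge2$ we have $\gamma^+<2$, so a loss also persists when the image is fixed before the pattern is drawn.

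We do not claim that the logarithms or parts (ii)–(iv) of Theorem 5 are sharp. The results concern the information in the samples, and we make no claim that the decoder is efficient.

## V. Extrapolation in one dimension

The next lemma bounds the energy of a slice at high frequencies by its size in one lower band. For $J=0$ it follows from Turán's lemma; see [12].

**Lemma 8.** *Let*

$$S(\omega)=\sum_{l=0}^ne^{-i\omega t_l}\sum_{j=0}^Jc_{lj}\omega^{-j},\qquad t_l\in\mathbb R,\quad|c_{lj}|\le1,$$

*and let $V(\rho)=\|S(\rho\,\cdot)\|_{L^2[1,2]}$. For $\rho\ge R\ge1$,*

$$\frac{V(\rho)^2}{\rho}\le C_{n,J}\max_{0\le j_1\le\dots\le j_n\le J}\big(V(R)R^{-\sigma_n}\big)^{\theta(\mathbf j)}.\tag{5}$$

*Proof.* Suppose that the ratio of the left side to the maximum tends to infinity along a sequence of examples. In this proof, $X\lesssim Y$ means that $X/Y$ is bounded along the sequence, and $X\ll Y$ that it tends to zero. We pass to subsequences finitely many times, so that every ratio considered converges in $[0,\infty]$.

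*Step 1: clusters.* For a set $C$ of indices and a scale $w$, put

$$G_{C,w}(z)=\sum_{l\in C}e^{-izt_l/w}\sum_jc_{lj}(w/z)^j,\qquad\|C\|_w=\|G_{C,w}\|_{L^2[1,2]}.$$

The classes of the relation $|t_l-t_{l'}|\lesssim w$ are the *$w$-clusters*. If $w'\asymp w$, then

$$V(1/w')\asymp\max_{C\text{ a }w\text{-cluster}}\|C\|_w.\tag{6}$$

To see this, divide by the maximum and remove from each $G_{C,w}$ one factor $e^{-izt_l/w}$ with $l\in C$. By (E3), applied after multiplication by $z^J$, the resulting functions converge locally uniformly on $\mathbb C\setminus\{0\}$. At least one limit is nonzero. The cross terms between different clusters tend to zero by the Riemann–Lebesgue lemma, which proves (6).

Set $w_1=1/\rho$ and choose a $w_1$-cluster $C_1$ with $\|C_1\|_{w_1}\asymp V(\rho)$. Translate the nodes so that one node of $C_1$ is $0$, and let $C_0$ consist of its index.

Let $w_1\ll\dots\ll w_p\asymp1/R$ list the orders of magnitude of $1/\rho$, of $1/R$, and of those $|t_l|$ lying between them. Put

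$$C_k=\{l:|t_l|\lesssim w_k\},\qquad n_k=|C_k\setminus C_{k-1}|.$$

For $k\ge2$, every $l\in C_k\setminus C_{k-1}$ has $|t_l|\asymp w_k$.

*Step 2: a comparison sequence.* Start from $U_1=V(\rho)\lesssim1$ and $\nu_0=0$. Let $d_k$ be the least integer $d\in[0,J)$ with $w_k^{d+1}\ll U_k$, or $J$ if there is none. Define

$$\nu_k=\nu_{k-1}+n_k(d_k+1),\qquad U_{k+1}=U_k(w_k/w_{k+1})^{\nu_k}.$$

Since $U_k$ is nonincreasing and $w_k$ is increasing, the $d_k$ are nondecreasing. Their minimality gives

$$U_k\lesssim w_k^{d_k}.\tag{7}$$

Moreover, at scale $w_k$ every term with $j>d_k$ is $o(U_k)$ on $[1,2]$.

*Step 3: orders of vanishing.* We prove two assertions by induction on $k$:

- $\|C_k\|_{w_k}\gtrsim U_k$;
- the limit of $G_{C_k,w_k}/\|C_k\|_{w_k}$ has a nonzero Laurent coefficient at $0$ of index at most $\nu_k$.

For $k=1$ the first holds by construction. The terms with $j>d_1$ disappear in the limit. Thus $z^{d_1}$ times the limit is a nonzero exponential polynomial of order $(n_1+1)(d_1+1)=\nu_1+d_1+1$, and (E1) gives the second assertion.

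Now let $k\ge2$, and write $\delta=w_{k-1}/w_k\to0$ and $B'=\|C_{k-1}\|_{w_{k-1}}$. By Cauchy's estimate on the unit circle, the Laurent coefficients of $G_{C_{k-1},w_{k-1}}$ are uniformly $O(B')$. By induction, one of index at most $\nu_{k-1}$ has modulus $\gtrsim B'$. Consequently

$$G_{C_{k-1},w_k}(z)=G_{C_{k-1},w_{k-1}}(\delta z)$$

is the sum of two parts. The first is a Laurent polynomial with powers in $[-J,\nu_{k-1}]$ and $L^2[1,2]$ norm $\gtrsim B'\delta^{\nu_{k-1}}$. The second is $O(B'\delta^{\nu_{k-1}+1})$ on $[1,2]$. It follows that

$$B:=\max\big(\|C_{k-1}\|_{w_k},\ \|C_k\setminus C_{k-1}\|_{w_k}\big)\gtrsim B'\delta^{\nu_{k-1}}\gtrsim U_k.$$

Let $P$ and $Q$ be the limits of $G_{C_{k-1},w_k}/B$ and $G_{C_k\setminus C_{k-1},w_k}/B$. They are not both zero. The terms with $j>d_k$ disappear, so $z^{d_k}P$ and $z^{d_k}Q$ are entire by (E3).

The first of these is therefore a polynomial of degree at most $\nu_{k-1}+d_k$. The second is an exponential polynomial of order $n_k(d_k+1)$ whose exponents are nonzero. By (E2), $P+Q\ne0$, whence $\|C_k\|_{w_k}\asymp B\gtrsim U_k$. Finally, $z^{d_k}(P+Q)$ has order $\nu_k+d_k+1$, and (E1) completes the induction.

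By (6), we conclude that $V(R)\gtrsim U_p$.

*Step 4: the exponent.* List each pair $(w_k,d_k)$ exactly $n_k$ times, in order. Append copies of $(w_p,d_p)$ until there are $n$ pairs, and call these $(\lambda_i,j_i)$. Then $\mathbf j$ is one of the sequences in (5). Put $\sigma_0=0$ and

$$X_i=V(\rho)\prod_{l\le i}\lambda_l^{j_l+1},\qquad0\le i\le n.$$

If the $i$th pair comes from stage $k$, the recursion for $U_k$ gives

$$U_k=X_{i-1}\lambda_i^{-\sigma_{i-1}}=X_i\lambda_i^{-\sigma_i}.$$

So (7) reads $X_{i-1}\lesssim\lambda_i^{\sigma_i-1}$. For $i=1$ this yields

$$X_1\gtrsim V(\rho)^2\lambda_1\gtrsim V(\rho)^2/\rho.$$

For $i\ge2$ it yields

$$X_i=X_{i-1}\lambda_i^{j_i+1}\gtrsim X_{i-1}^{(\sigma_i+j_i)/(\sigma_i-1)}.$$

Hence $V(\rho)^2/\rho\lesssim X_n^{\theta(\mathbf j)}$. But $X_n=U_pw_p^{\sigma_n}\lesssim V(R)R^{-\sigma_n}$, which contradicts the choice of the sequence. ∎

## VI. Recovery from multilevel samples

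*Proof of Theorem 4.* We may assume that $N$ is large. Write $h=f-g$ and $n=2K-1$.

*Step 1: frequencies below $N$.* Fix a smooth cutoff $0\le\Phi\le1$ supported in $(-1,1)^2$ and equal to $1$ on $[-\frac12,\frac12]^2$. Choose it of Gevrey class $2$, so that its inverse transform is $O(e^{-c\sqrt{|u|}})$. Let $h_0$ be obtained from $h$ by the multiplier $\Phi(\xi)$, and $h_k$, $k\ge1$, by the multiplier $\Phi(2^{-k}\xi)-\Phi(2^{1-k}\xi)$.

For $k\ge1$ all moments of the corresponding kernel vanish. On a disc missing the edges, $h$ agrees with a function of bounded $C^\alpha$ norm. At distance $t$ from the edges we therefore have

$$|h_k|\lesssim2^{-k\alpha}+e^{-c\sqrt{2^kt}}.$$

Let $x$ be the vector of values of $h_k$ on the uniform grid of $4^{k+1}$ points. Each edge is covered by a bounded number of uniformly Lipschitz graphs. Thus $x$ is $O(2^{-k\alpha})$ outside a set of at most $s=\lceil C'N\log^2N\rceil$ points.

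The DFT of $x$ is $4^{k+1}\hat h_k|_{B_k}$, and $\|h_k\|\asymp2^{-k}\|x\|_2$. With probability at least $1-1/N$, inequality (1) holds at every subsampled level. On this event, simultaneously for all pairs $f,g$ in the theorem,

$$\|h_k\|\lesssim2^{k(1-\alpha)}s^{-1/2}+2^kN^{-\alpha-1/2}\lesssim2^{k(1-\alpha)}N^{-1/2}.$$

At the fully sampled levels, which include those with $4^k\le N$, only the term $2^kN^{-\alpha-1/2}$ is present. Summing, we find that $h^\flat=\sum_{k\le r}h_k$ satisfies

$$\|h^\flat\|^2\lesssim N^{-\alpha},\qquad\|h^\flat\|_{H^\alpha}^2\lesssim N.$$

*Step 2: localization.* Take a fixed finite smooth partition of unity supported in discs of a sufficiently small radius, depending only on $\alpha,K,A$. It suffices to bound $\chi h$ for one member $\chi$.

Regard $\chi h$ as a compactly supported function on $\mathbb R^2$, with Fourier transform $F$. The function $h-h^\flat$ has no frequencies in $|\xi|\le N/2$, and $\hat\chi$ decays rapidly. Its contribution to $F$ on $|\zeta|\le N/4$ is therefore smaller than any power of $1/N$. Multiplication by $\chi$ is bounded on $L^2$ and on $H^\alpha$, so

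$$\int_{|\zeta|\le N/4}|F|^2\lesssim N^{-\alpha},\qquad\int_{|\zeta|\le N/4}|\zeta|^{2\alpha}|F|^2\lesssim N.\tag{8}$$

Pick one normal for each edge meeting the disc. There are at most $2K$ of them, so we can choose orthonormal coordinates $(x,y)$ whose axes make angles at least $\pi/(8K)$ with all of them. The gradients $\nabla\varphi_l$ are uniformly continuous. If the disc is small enough, the implicit function theorem gives, almost everywhere,

$$\chi h=b(x,y)+\sum_{l=0}^nb_l(x,y)\mathbf 1_{\{y>g_l(x)\}}.\tag{9}$$

Here $b$ and the $b_l$ are supported in the disc, and some may vanish. The $g_l$ are extended to $\mathbb R$, and all these functions have bounded $C^\alpha$ norms. A representation of the same kind holds with $x$ and $y$ exchanged.

*Step 3: slices.* Let $H(x,\omega)=\int(\chi h)(x,y)e^{-i\omega y}dy$ and $J=\lceil\alpha\rceil-2$. Integrating (9) by parts $J+1$ times gives, for $\omega\ge1$,

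$$i\omega H(x,\omega)=S_x(\omega)+O(\omega^{1-\alpha}),\tag{10}$$

where

$$S_x(\omega)=\sum_{l=0}^ne^{-i\omega g_l(x)}\sum_{j=0}^J(i\omega)^{-j}(\partial_y^jb_l)(x,g_l(x)).$$

For the remainder we used that the piecewise derivative of order $J+1$ has $L^1$ modulus of continuity $O(t^{\alpha-J-1})$. Both $H$ and $S_x$ vanish for $x$ outside a bounded interval.

Put $R=cN$, where $c\le1/16$ is so small that $2c\|g_l'\|_\infty<1/16$ in both representations. Take a Schwartz function $\kappa$ with $\hat\kappa=1$ on $[-\frac1{16},\frac1{16}]$ and $\hat\kappa=0$ outside $[-\frac18,\frac18]$. Write $\kappa_N=N\kappa(N\cdot)$. We claim that, with convolution in $x$,

$$|(\kappa_N*S)_x(\omega)-S_x(\omega)|\lesssim N^{1-\alpha},\qquad R\le\omega\le2R.\tag{11}$$

Consider one term $T(x)=\omega^{-j}\beta(x)e^{-i\omega g_l(x)}$, where $\beta$ is bounded in $C^{\alpha-j}$. By Taylor's theorem, $\omega^{-j}\beta(x+t/N)$ is a polynomial in $t$ with bounded coefficients, up to an error $O(N^{-\alpha}|t|^{\alpha-j})$. Likewise,

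$$\omega g_l(x+t/N)=\omega g_l(x)+\tau t+\Pi(t)+O(N^{1-\alpha}|t|^\alpha),$$

where $|\tau|<1/16$ and $\Pi$ is a real polynomial with coefficients $O(1/N)$. Expanding $e^{-i\Pi}$ to order $\lceil\alpha\rceil$ gives

$$T(x+t/N)=e^{-i\tau t}P(t)+O\big(N^{1-\alpha}\langle t\rangle^{C}\big)$$

for some polynomial $P$. Convolution with $\kappa$ reproduces $e^{-i\tau t}P(t)$, because $\hat\kappa=1$ near $-\tau$. This proves (11).

Let $V_x$ be the quantity $V$ of Lemma 8 for $S_x$. By (10), (11), Plancherel's theorem and (8),

$$\int V_x(R)^2dx\lesssim R\int_R^{2R}\!\!\int_{|\eta|\le N/8}|F(\eta,\omega)|^2\,d\eta\,d\omega+N^{2-2\alpha}\lesssim N^{2-2\alpha}.$$

*Step 4: frequencies above $R$.* Apply Lemma 8 to a fixed multiple of each $S_x$. For integers, $j\le J$ is equivalent to $j<\alpha-1$. Since $\theta\le1$ and $x$ ranges over a bounded interval, Hölder's inequality gives, for all $\rho\ge R$,

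$$\int\frac{V_x(\rho)^2}{\rho}dx\lesssim\sum_{\mathbf j}\big(N^{1-\alpha-\sigma_n}\big)^{\theta(\mathbf j)}\lesssim N^{-\gamma}.$$

Use this for the $O(\log N)$ values $\rho=2^kR\le N^\alpha$, and use $V_x\lesssim1$ for the larger values. By (10) and (4),

$$\int_{\omega\ge R}|F|^2\lesssim N^{-\gamma}\log N+N^{-\alpha}+N^{1-2\alpha}\lesssim N^{-\gamma}\log N.$$

Conjugating $h$ gives the same bound on $\omega\le-R$, and exchanging the coordinates gives it on $|\eta|\ge R$. The remaining square is covered by (8). ∎

*Proof of Proposition 7.* A $C^\alpha$ ball on a $d$-dimensional cube has metric entropy $O(\epsilon^{-d/\alpha})$ in the uniform norm [13]. Approximate the intensities to accuracy $\epsilon$. On each square of a fixed fine grid, write each edge as a graph and approximate it to accuracy $\epsilon^2$. This shows that $\mathcal E$ has $L^2$ entropy $O(\epsilon^{-2/\alpha})$.

Let $P$ be a finite-rank orthogonal projection with $\|f-Pf\|\le m^{-\alpha/2}$ on $\mathcal E$. The set

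$$T=\{tP(f-g):f,g\in\mathcal E,\ 0\le t\le1\}$$

obeys the same entropy bound. By Dudley's inequality, the set $\{x/\delta:x\in T,\ \|x\|=\delta\}$ has Gaussian width

$$\lesssim\delta^{-1}\int_0^{2\delta}\epsilon^{-1/\alpha}d\epsilon\lesssim\delta^{-1/\alpha}.$$

Gordon's theorem [11, Ch. 9] implies that a subset of the unit sphere of width at most $\sqrt m/2$ misses the kernel of $m$ real Gaussian functionals with positive probability. Take $\delta=Cm^{-\alpha/2}$. Since $T$ is star-shaped, equal measurements of $Pf$ and $Pg$ force $\|P(f-g)\|<\delta$. Hence any consistent decoder has the stated error. ∎

## VII. Invisible details

We first construct the cross-section of a detail that has full contrast but is very faint at low frequencies.

**Lemma 9.** *Fix integers $0=j_1\le\dots\le j_n$. For $0<w<1$ there are nodes $0=t_0<t_1=w<\dots<t_n$, with $t_n\to0$ as $w\to0$, and a function $p$ supported on $[0,t_n]$, with the following properties. On $I_l=(t_{l-1},t_l)$ it is a polynomial $p_l$ of degree at most $j_l$ with bounded coefficients. Moreover $p_1=1$, and*

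$$|\hat p(\omega)|\lesssim w^{1/\theta(\mathbf j)}|\omega|^{\sigma_n-1},\qquad\omega\in\mathbb R.$$

*The constants depend only on $\mathbf j$.*

*Proof.* For $n=1$ take $p=\mathbf 1_{I_1}$. Otherwise define the lengths $\lambda_l=|I_l|$ recursively by

$$\lambda_1=w,\qquad X_l=\prod_{k\le l}\lambda_k^{j_k+1},\qquad\lambda_l=X_{l-1}^{1/(\sigma_l-1)}\quad(l\ge2).$$

Then $X_l=\lambda_l^{\sigma_l+j_l}$ and $X_n=w^{1/\theta}$. For $l<n$ we also have $X_l=\lambda_{l+1}^{\sigma_l+j_{l+1}}$. Thus the lengths are nondecreasing, and each is a positive power of $w$.

The real piecewise polynomials with the prescribed degrees form a space of dimension $\sigma_n$. Choose a nonzero member $p$ orthogonal to all polynomials of degree at most $\sigma_n-2$. Let $q=\pm\prod(y-z)$ have one zero at each sign change of $p$, with the sign chosen so that $pq\ge0$.

There are at most $\sum_lj_l+n-1=\sigma_n-1$ sign changes. Since $\int pq>0$, orthogonality forces equality. So $p$ is nonzero on every $I_l$, changes sign $j_l$ times inside $I_l$, and changes sign at $t_1,\dots,t_{n-1}$. Normalize so that $p_1=1$.

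We repeatedly use that polynomials $P,Q$ of bounded degree satisfy, on any interval $I$,

$$\frac1{|I|}\int_I|PQ|\asymp\sup_I|PQ|\asymp\sup_I|P|\,\sup_I|Q|.\tag{12}$$

Let $z$ be a zero of $q$ inside $I_l$, so that $l\ge2$. The function

$$\frac{pq}{(y-t_{l-1})(y-z)}$$

has integral zero and is negative only on $(t_{l-1},z)$. That interval therefore carries at least half of its absolute integral over $I_l$. By (12), $z-t_{l-1}\gtrsim\lambda_l$.

It follows that a zero $z\in(t_{k-1},t_k]$ satisfies $\sup_{I_l}|y-z|\asymp\lambda_{\max(k,l)}$. There are $j_k+1$ such zeros if $k<n$, and $j_n$ if $k=n$. Hence

$$\sup_{I_l}|q|\asymp\frac{\lambda_l^{\sigma_l}X_n}{X_l\lambda_n}=\lambda_l^{-j_l}\frac{X_n}{\lambda_n}.\tag{13}$$

Next, $pq/(y-t_1)$ has integral zero and is negative only on $I_1$. Since $\sup_{I_l}|y-t_1|\asymp\lambda_l$, (12) gives

$$\sum_{l>1}\sup_{I_l}|p|\,\sup_{I_l}|q|\asymp\sup_{I_1}|q|\asymp X_n/\lambda_n.$$

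Combining this with (13), we obtain

$$\sup_{I_l}|p|\lesssim\lambda_l^{j_l},\qquad\int pq\lesssim X_n.$$

By rescaling $I_l$, the first bound shows that $p_l$ has bounded coefficients.

Finally, interpolate $e^{-i\omega y}$ at the zeros of $q$. The interpolating polynomial is orthogonal to $p$, and the interpolation error is at most $|\omega|^{\sigma_n-1}|q(y)|$. Thus $|\hat p(\omega)|\le|\omega|^{\sigma_n-1}\int pq$, as required. ∎

*Proof of Theorem 5.* The spectrum of a straight detail is concentrated near a line. We turn this line away from the samples and cancel what remains visible with a smooth background.

*The construction.* Fix a smooth $\chi$ supported in $[-\frac12,\frac12]$ and equal to $1$ on $[-\frac14,\frac14]$. Take $\mathbf j$ as in Lemma 9 and put $b=\alpha+\sigma_n>2$. Suppose that a set $\Lambda\subset\mathbb Z^2$, a unit vector $v$ and a number $W\ge1$ satisfy

$$\sum_{\xi\in\Lambda}\langle\xi\rangle^{b-1}|\hat\chi(\xi\cdot v^\perp)|\le W.\tag{14}$$

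Apply Lemma 9 with $w=(c/W)^\theta$, where $c$ is small enough that $t_n\le1/4$. On $\mathbb T^2$ set

$$h(u)=\chi(u\cdot v^\perp)\,p(u\cdot v),\qquad h_\Lambda(u)=\sum_{\xi\in\Lambda}\hat h(\xi)e^{i\xi\cdot u}.$$

Then

$$\|h_\Lambda\|_{C^\alpha}\lesssim\sum_{\xi\in\Lambda}\langle\xi\rangle^\alpha|\hat h(\xi)|\lesssim w^{1/\theta}W=c.$$

Decreasing $c$, we may assume that $\|h_\Lambda\|_{C^\alpha}\le1/2$. Since $h=1$ on a set of area at least $w/2$,

$$\|h-h_\Lambda\|\gtrsim W^{-\theta/2}.\tag{15}$$

All Fourier coefficients of $h-h_\Lambda$ on $\Lambda$ vanish. With $p_0=p_{n+1}=0$, we can write

$$h(u)=\sum_{l=0}^n\chi(u\cdot v^\perp)\chi(u\cdot v)\,(p_{l+1}-p_l)(u\cdot v)\,\mathbf 1_{\{u\cdot v>t_l\}}.$$

The intensities here have bounded $C^\alpha$ norms, and on their supports each half-plane agrees with an allowed region.

If $n=2K-1$, split the terms into two groups of $K$ and put $h_\Lambda$ into one background. This writes a fixed multiple of $h-h_\Lambda$ as $f-g$ with $f,g\in\mathcal E$. If $n=K-1$, a fixed multiple of $h-h_\Lambda$ itself belongs to $\mathcal E$. It remains to choose $v$ and bound $W$.

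*Part (i).* Let $v$ be uniform on the circle, and consider the cone

$$Z_v=\{\xi:|\xi\cdot v^\perp|<|\xi|/(2m)\}.$$

Each $\xi$ lies in $Z_v$ with probability at most $1/(2m)$. Also $\mathbb E\langle\xi\cdot v^\perp\rangle^{-2}\lesssim\langle\xi\rangle^{-1}$. By a union bound and Markov's inequality, some $v$ satisfies

$$\Omega\cap Z_v=\emptyset,\qquad\sum_{\xi\in\Omega}\langle\xi\rangle\langle\xi\cdot v^\perp\rangle^{-2}\lesssim m.$$

Outside $Z_v$ we have $\langle\xi\rangle\le2m\langle\xi\cdot v^\perp\rangle$. The rapid decay of $\hat\chi$ then gives

$$\langle\xi\rangle^{b-1}|\hat\chi(\xi\cdot v^\perp)|\lesssim m^{b-2}\langle\xi\rangle\langle\xi\cdot v^\perp\rangle^{-2}.$$

So (14) holds for $\Lambda=\Omega$ with $W=Cm^{b-1}$. Choose $\mathbf j$ attaining (2) for $n=2K-1$. Then $\theta(b-1)=\gamma$, and (15) proves the claim.

*Part (ii).* Take $\Lambda=\{|\xi|\le N\}$ and any $v$. Each set $k\le|\xi\cdot v^\perp|<k+1$ contains $O(N)$ points of $\Lambda$, so we may take $W=CN^b$. Choose $\mathbf j$ attaining $\gamma_{2K-1}(\alpha+1)$, which Lemma 9 permits. Then $\theta b=\gamma^+$.

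*Part (iii).* By Fubini's theorem, there is a fixed $v$ for which $\Omega\cap Z_v=\emptyset$ with probability at least $1/2$. Take $\Lambda=\mathbb Z^2\setminus Z_v$. Its points with $k\le|\xi\cdot v^\perp|<k+1$ satisfy $|\xi|\le2m(k+1)$, and there are $O(m(k+1))$ of them. Thus (14) holds with $W=Cm^b$. Choose $\mathbf j$ as in part (ii).

*Part (iv).* Let $\Omega$ be the set selected by the rule when every answer is zero. Apply the argument of part (i) with $n=K-1$. The resulting member of $\mathcal E$ has the stated norm, and it returns zero at each successive query. ∎
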